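# Generalized Vector Equilibrium Problems on Unbounded Sets: a Short Proof of a Corrected Existence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allevi, Konnov and Rocco stated that, under a convexity assumption and a coercivity condition involving a convex function $\mu$, a set-valued equilibrium problem is solvable whenever its restrictions to bounded closed convex sets are. We give a short, self-contained proof in normed spaces, assuming that some strict level set of $\mu$ on the feasible set is nonempty and bounded. This is equivalent to a property used in the original proof, and in finite dimensions it follows from the original hypotheses. In infinite dimensions it does not, and the theorem as printed is false. We give a counterexample and show that, in reflexive spaces, our assumption on $\mu$ cannot be weakened.

**2020 Mathematics Subject Classifications:** 90C33, 47J20, 49J40

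**Key Words and Phrases:** Set-valued equilibrium problems, weak coercivity, level sets, existence of solutions

## 1. Introduction

Equilibrium problems give a common form to minimization problems, variational inequalities and noncooperative games [3]. When the feasible set is unbounded, one usually solves the problem on a bounded part and then uses coercivity to show that the point found is a global solution.

Throughout, $X$ is a real normed space, $Y$ is a real topological vector space, and $K\subseteq X$ is nonempty, closed and convex. We write $\Pi(Y)$ for the family of subsets of $Y$. The data are a bifunction $\Phi:K\times K\to\Pi(Y)$ and mappings $C,V:K\to\Pi(Y)$ with $V(x)\subseteq -C(x)$ for all $x$. Following [1], we look for $x\in K$ satisfying one of

**(GVEP1)** $\quad\Phi(x,y)\not\subseteq V(x),\quad\forall y\in K;$

**(GVEP2)** $\quad\Phi(x,y)\cap V(x)=\emptyset,\quad\forall y\in K.$

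When the sets $C(x)$ are cones, the choice $V(x)=-\operatorname{int}C(x)$ gives problems (GVEP1a) and (GVEP2a). The choice $V(x)=-C(x)\setminus\{0\}$ gives (GVEP1b) and (GVEP2b). For $H\subseteq K$, the symbol $S^i_H$ stands for the solution set of (GVEP$i$) with both $x$ and $y$ restricted to $H$.

Konnov and Dyabilkin [6] introduced, for scalar problems in finite dimensions, a coercivity condition in which a convex function $\mu$ takes the place of the norm. Konnov and Liu [7] treated vector problems. The main result of Allevi, Konnov and Rocco [1, Theorem 3] extends this approach to (GVEP1a) in reflexive Banach spaces.

The purpose of this paper is to simplify the proof of that result. Its statement first needs a correction. It assumes that *one* level set of $\mu$ on $K$ is nonempty and bounded, whereas its proof uses the assertion [1, Remark 3] that *all* level sets are then bounded. This implication can fail in infinite dimensions, and so can the theorem (Example 1). We therefore do not prove the literal statement. We prove it under condition (B) below, which is equivalent to the property used in [1]. For every other function $\mu$ allowed in [1], we construct a counterexample (Theorem 3).

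The proof in [1] combines a weak compactness argument, a quoted theorem on level sets, a lemma extending local solutions, and a distinction of two cases to verify the hypothesis of that lemma. Ours applies the convexity inequality for $\mu$ twice. It quotes no result and needs neither compactness nor a distinction of cases.

The underlying ideas of truncating the feasible set and moving along a segment are not new. They appear in Blum and Oettli [3], in Bianchi and Pini [2], and in [1]. For $\mu=\|\cdot\|$, close arguments are given by László [8, Theorem 4.1] and by Cotrina, Hantoute and Svensson [4, Proposition 3.2], both with a distinction of cases. What we contribute is a shorter form of this argument and the exact condition on $\mu$ under which it is valid.

## 2. Preliminaries

Cones are understood to contain the origin. A cone $C$ is *pointed* if $C\cap(-C)=\{0\}$, and *solid* if it has an interior point. If $Y\ne\{0\}$, a pointed cone does not have $0$ in its interior, since it would otherwise equal $Y$.

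The following result is needed only for the corollaries.

**Lemma 1** (Ky Fan [5, Lemma 1]). *Let $H$ be a nonempty subset of a Hausdorff topological vector space, and assign a compact set $F(y)$ to each $y\in H$. If the convex hull of every finite set $\{y_1,\dots,y_n\}\subseteq H$ lies in $\bigcup_i F(y_i)$, then $\bigcap_{y\in H}F(y)\neq\emptyset$.*

## 3. Existence Results for (GVEP1a) and (GVEP1b)

From now on, $\mu:X\to\mathbb R$ is convex and lower semicontinuous, and

$$W_s=\{x\in K:\mu(x)\le s\},\qquad U_s=\{x\in K:\mu(x)<s\}.$$

Each $W_s$ is closed and convex. In [1], $\mu$ is called *weakly coercive* if some $W_s$ is nonempty and bounded. We use instead the condition

**(B)** *Some $U_s$ is nonempty and bounded.*

Clearly (B) holds if all level sets are bounded. The converse is the first step in the proof of Theorem 1.

**Remark 1.** Suppose that $W_s$ is nonempty and bounded. Then (B) holds in each of the following situations.

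(a) $s>\inf_K\mu$. Here $U_s$ is a nonempty subset of $W_s$.

(b) $\dim X<\infty$ (a classical fact, cf. [9, Corollary 8.7.1]). Choose an open ball containing $W_s$, and let $\Sigma$ be its boundary. The compact sets $W_\varrho\cap\Sigma$, $\varrho>s$, are nested and have empty intersection, so one of them is empty. The corresponding $W_\varrho$ is convex, meets the ball and misses $\Sigma$, so it lies in the ball. Thus $U_\varrho\supseteq W_s$ is nonempty and bounded.

Given $r\in\mathbb R$, the coercivity condition of [1] takes the following form.

**(G1)** *If $x\in K\setminus W_r$ satisfies $\Phi(x,y)\not\subseteq V(x)$ for every $y\in W_r$, then some $z\in K$ satisfies $\mu(z)<\mu(x)$ and $\Phi(x,z)\subseteq-C(x)$.*

**Theorem 1.** *Assume that $\mu$ satisfies (B), that (G1) holds for some $r$, and that:*

*(i) $\Phi(x,x)\subseteq -C(x)$ for every $x\in K$;*

*(ii) whenever $x,y,z\in K$ satisfy $\Phi(x,z)\subseteq-C(x)$ and $\Phi(x,y)\subseteq V(x)$, we have $\Phi(x,(1-t)z+ty)\subseteq V(x)$ for $0<t<1$;*

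*(iii) $S^1_H\ne\emptyset$ for every nonempty bounded closed convex set $H\subseteq K$.*

*Then $S^1_K\neq\emptyset$.*

*Proof.* Take $a\in U_s$ with $U_s$ bounded, and fix $\varrho>\max\{r,\mu(a)\}$. If $t\in\,]0,1[$ is so small that $(1-t)\mu(a)+t\varrho<s$, convexity gives $(1-t)a+tW_\varrho\subseteq U_s$. Hence $W_\varrho$ is bounded. It contains $a$, so (iii) provides $x\in S^1_{W_\varrho}$.

Suppose that $\Phi(x,y)\subseteq V(x)$ for some $y\in K$. Let $z\in K$ be any point with $\Phi(x,z)\subseteq-C(x)$. By (ii) and the choice of $x$, no point $(1-t)z+ty$ with $0<t<1$ lies in $W_\varrho$. Therefore $\varrho<(1-t)\mu(z)+t\mu(y)$, and letting $t\to0$ yields

$$\mu(z)\ge\varrho\quad\text{whenever}\quad\Phi(x,z)\subseteq-C(x).\tag{1}$$

By (i) we may take $z=x$, so $x\notin W_r$. Since $W_r\subseteq W_\varrho$, condition (G1) applies to $x$. It gives $z$ with $\Phi(x,z)\subseteq-C(x)$ and $\mu(z)<\mu(x)\le\varrho$, contradicting (1). Thus $x\in S^1_K$. □

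**Remark 2.** Theorem 3 of [1] is the case in which $X$ is a reflexive Banach space, $Y$ is a Banach space, each $C(x)$ is a convex, solid and pointed cone, $V(x)=-\operatorname{int}C(x)$ and $\Phi(x,x)=\{0\}$, with weak coercivity written in place of (B). By Remark 1, Theorem 1 contains that statement unchanged when $\dim X<\infty$. In any dimension, it contains it when a level set above $\inf_K\mu$ is bounded. Reflexivity, completeness and the properties of the cones are not needed.

Fan's lemma supplies hypothesis (iii) in the usual way, which gives the corrected form of [1, Corollaries 1 and 2].

**Corollary 1.** *Let $X$ be a reflexive Banach space, $Y\neq\{0\}$, and let each $C(x)$ be a pointed cone. Take either $V(x)=-\operatorname{int}C(x)$ or $V(x)=-C(x)\setminus\{0\}$. Assume (B), (G1), hypothesis (ii) of Theorem 1, and $\Phi(x,x)=\{0\}$ for all $x\in K$. If $\{x\in K:\Phi(x,y)\not\subseteq V(x)\}$ is weakly closed for each $y\in K$, then $S^1_K\ne\emptyset$.*

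*Proof.* Put $P(x)=\{y\in K:\Phi(x,y)\subseteq V(x)\}$. This set is convex by (ii), and $x\notin P(x)$ because $0\notin V(x)$.

Let $H\subseteq K$ be nonempty, bounded, closed and convex. The sets $F(y)=\{x\in H:y\notin P(x)\}$, $y\in H$, are weakly compact. If a convex combination $x$ of $y_1,\dots,y_n\in H$ belonged to no $F(y_i)$, then $P(x)$ would contain every $y_i$, and hence $x$. This is impossible, so Lemma 1 gives $S^1_H=\bigcap_{y\in H}F(y)\neq\emptyset$. Now apply Theorem 1. □

## 4. Existence Results for (GVEP2a) and (GVEP2b)

Problem (GVEP2) reduces to a scalar instance of (GVEP1a), so the argument need not be repeated. The relevant coercivity condition is

**(G2)** *If $x\in K\setminus W_r$ satisfies $\Phi(x,y)\cap V(x)=\emptyset$ for every $y\in W_r$, then some $z\in K$ satisfies $\mu(z)<\mu(x)$ and $\Phi(x,z)\cap(-C(x))\ne\emptyset$.*

**Theorem 2.** *Assume that $\mu$ satisfies (B), that (G2) holds for some $r$, and that:*

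*(i) $\Phi(x,x)$ meets $-C(x)$ for every $x\in K$;*

*(ii) whenever $x,y,z\in K$ are such that $\Phi(x,z)$ meets $-C(x)$ and $\Phi(x,y)$ meets $V(x)$, the set $\Phi(x,(1-t)z+ty)$ meets $V(x)$ for $0<t<1$;*

*(iii) $S^2_H\ne\emptyset$ for every nonempty bounded closed convex set $H\subseteq K$.*

*Then $S^2_K\neq\emptyset$.*

*Proof.* Define

$$\Psi(x,y)=\begin{cases}\{-1\},&\text{if }\Phi(x,y)\text{ meets }V(x),\\ \{0\},&\text{if }\Phi(x,y)\text{ meets }-C(x)\text{ but not }V(x),\\ \{1\},&\text{otherwise.}\end{cases}$$

Then $\Psi(x,y)\subseteq\,]-\infty,0[$ exactly when $\Phi(x,y)$ meets $V(x)$. Also, $\Psi(x,y)\subseteq\,]-\infty,0]$ exactly when $\Phi(x,y)$ meets $-C(x)$. The hypotheses and conclusion are thus those of Theorem 1 for problem (GVEP1a) with bifunction $\Psi$ and cone $[0,+\infty[$. □

**Corollary 2.** *Let $X,Y,C,V$ be as in Corollary 1. Assume (B), (G2), hypothesis (ii) of Theorem 2, and $\Phi(x,x)=\{0\}$ for all $x\in K$. If $\{x\in K:\Phi(x,y)\cap V(x)=\emptyset\}$ is weakly closed for each $y\in K$, then $S^2_K\ne\emptyset$.*

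*Proof.* Here $\Psi(x,x)=\{0\}$, so Corollary 1 applies to $\Psi$. □

These are the corrected forms of [1, Theorem 4 and Corollary 3].

## 5. Examples and Sharpness

In this section $X$ is a reflexive Banach space, $Y=\mathbb R$, $C(x)=[0,+\infty[$ and $V(x)=\,]-\infty,0[$. For $f\in X^*$ we take

$$\Phi(x,y)=\{f(y)-f(x)\}.\tag{2}$$

All four problems then amount to minimizing $f$ on $K$, and (G1) coincides with (G2). We have $\Phi(x,x)=\{0\}$, and hypothesis (ii) of Theorems 1 and 2 holds by linearity. Hypothesis (iii) holds because $f$ attains its minimum on nonempty weakly compact sets. The sets required to be weakly closed in the corollaries are $\{x\in K:f(x)\le f(y)\}$, and they are weakly closed. Only coercivity remains to be examined.

The first counterexample uses a familiar convex function that has a unique minimizer but is not coercive.

**Example 1.** Let $X=K=\ell^2$ and

$$f(x)=\sum_{n\ge1}\frac{x_n}{n},\qquad \mu(x)=\sum_{n\ge1}\Big(\frac{x_n}{n}\Big)^2 .$$

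The function $\mu$ is convex and continuous. It is weakly coercive, since $W_0=\{0\}$.

Let $x\neq0$. The numbers $u_n=x_n/n$ tend to zero and do not all vanish, so $u_i\ne u_j$ for some $i,j$. Replace both by their mean, leaving the other terms unchanged. The resulting point $z\in\ell^2$ satisfies

$$f(z)=f(x),\qquad\mu(z)=\mu(x)-\tfrac12(u_i-u_j)^2<\mu(x).$$

Hence (G1) holds with $r=0$, and every hypothesis of [1, Theorems 3 and 4, Corollaries 1–3] is met. Yet there is no solution, because a nonzero linear functional has no minimum on $\ell^2$. The proof in [1] breaks down because, for $\varrho>0$, the set $W_\varrho$ contains the unbounded sequence $n\sqrt{\varrho}\,e_n$, where $(e_n)$ is the standard basis.

The same failure occurs for every weakly coercive function not covered by Theorem 1.

**Theorem 3.** *Let $X$ be a reflexive Banach space. Suppose that $W_s$ is nonempty and bounded, but that (B) fails. Then there is $f\in X^*$ such that the bifunction (2) satisfies (G1) for every $r\ge s$, while $S^1_K=\emptyset$. For $r<s$, no bifunction satisfies (G1).*

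*Proof.* The set $U_s$ is bounded, so it must be empty. Thus $s=\min_K\mu$. Fix $a\in W_s$. If $r<s$, then $W_r=\emptyset$ and (G1) fails at $x=a$.

The set $U_{s+1}$ is nonempty, so it must be unbounded. By the uniform boundedness principle, some $f\in X^*$ is unbounded on it. After a change of sign if necessary, $f$ is unbounded below on $U_{s+1}$. In particular, $S^1_K=\emptyset$.

Let $r\ge s$ and $x\in K\setminus W_r$. Choose $t\in\,]0,1[$ with $s+t<\mu(x)$. For every $u\in U_{s+1}$, the point $z=(1-t)a+tu\in K$ satisfies $\mu(z)<s+t<\mu(x)$. Taking $f(u)$ sufficiently negative also gives $f(z)\le f(x)$. This proves (G1). □

Consequently, for a given set $K$ and a given weakly coercive $\mu$, the statement of [1, Theorem 3] holds for all choices of the remaining data if and only if $\mu$ satisfies (B).
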